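# FOOTPRINT: EXACT ROOT-CAUSE LOCALIZATION FROM FEW SHARED SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When components share sensors, a fault in one of them smears into the scores of the others. The ranking theorem of CULPRIT requires this smearing to be small, which is a condition on unknown coefficients. We remove the smearing and determine which faults can be localized at all. We consider linear systems with any sensor association, any component edges, generic coefficients, and sources that are non-Gaussian or separable by their autocorrelations. A generic fault can be localized if and only if two graphical conditions hold. When they hold, our population score is positive on the root causes and exactly zero elsewhere. When either fails, two systems produce the same sensor series and no ranking is correct for both. Deciding the conditions is equivalent to graph isomorphism. With non-Gaussian sources, $k+16D$ sensors localize $k$ simultaneous faults on any connected graph of degree $D$ without two-cycles, however many components it has. This budget is optimal up to a constant factor. Three sensors suffice for a single fault on a chain of any length.

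## 1 INTRODUCTION

An engineer diagnosing a machine usually has its drawings but not its coefficients. The drawings of a turbofan show that the high-pressure turbine feeds the low-pressure turbine and that one thermometer sits between them. They do not show how strongly either turbine moves that thermometer. Root cause analysis (RCA) has to find the failed component from this structure, a healthy record and a faulty record.

Earlier results leave open when this is possible. CULPRIT (Anonymous, 2026) projects each component's sensors onto one latent and regresses out its parents. Its Theorem 3.2 ranks the root causes first when their shifts exceed the shifts smeared into all other components, given equally noisy components or an additional noise margin. Its guarantee without smearing (Corollary C.8) needs a local sensor for every component and excludes loops. Its impossibility result (Proposition C.9) covers one two-component pattern. Chen et al. (2024) identify shifted latents up to their names, under noiseless mixing of full column rank. Guo et al. (2026) identify several root causes when the causal variables are observed. Dai et al. (2026) characterize when two latent graphs are equivalent, but do not study faults or sensor design.

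We introduce FOOTPRINT, which rests on one relation. The direction in which a component moves the sensors is a combination of the directions of its children and of its own sensors. These linear dependencies can be recognized even when the directions are estimated without names. We show that they determine the names as far as any information in the data does.

We add two hypotheses to those of CULPRIT. The coefficients are generic, and the healthy sources are separable. Some hypothesis of the second kind is unavoidable (Proposition 2.2). In return we obtain three results.

- We find every root cause set compatible with the data, and give a score with no smearing that succeeds whenever localization is possible (Theorem 3.4). It needs no local sensors, no equal noise and no acyclicity.
- We show that the worst-case number of sensors needed for $k$ faults at degree $D$ is $\Theta(k+D)$, independently of the number of components (Theorem 4.1). On a chain with three sensors our score is exact, while the ranking of CULPRIT fails for all coefficients (Proposition 4.2).
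- We reduce the naming step to one graph isomorphism problem, prove that deciding localizability is equally hard, and bound the effect of estimation error (Propositions 3.3, 4.3 and 4.4).

## 2 Component-Level RCA as an Identification Problem

**System model.** Let $\mathcal C$ be a set of $m$ components and $\mathcal S$ a set of $n$ sensors. Component $c$ is associated with a nonempty set $\mathcal S_c\subseteq\mathcal S$. Directed edges $\mathcal E$ join distinct components and may form loops. The *system graph* on $V=\mathcal C\cup\mathcal S$ has the edges $\mathcal E$ and an edge $c\to s$ for each $s\in\mathcal S_c$.

Write $\mathrm{Ch}(c)$ for the children of $c$ in $\mathcal E$, and $\mathrm{Pa}[c]$ for its parents together with $c$. Distinct components with $\mathrm{Pa}[c]=\mathrm{Pa}[c']$ are *twins*. Twins feed each other, so a graph without two-cycles has none. As in CULPRIT, a component is *anchored* if it has a local sensor, i.e., one associated with no other component. It is *resolved* if no other component carries all its sensors.

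**Case.** We observe residuals $r_t\in\mathbb R^n$ on a healthy window $\mathcal T_0$ and a finite fault window $\mathcal T_1$. We take the adjustment for operating conditions as already done.

**Assumption 2.1 (Linear system with a displacement fault).** The residuals satisfy
$$r_t=Wz_t+\nu_t,\qquad z_t=Bz_t+\zeta_t+\vartheta_t. \tag{1}$$
Here $W_{s,c}\ne0$ exactly when $s\in\mathcal S_c$, and $B_{c',c}\ne0$ exactly when $c\to c'$. The matrix $I-B$ is invertible, and no column of $G=W(I-B)^{-1}$ is zero. The processes $\zeta^{(1)},\dots,\zeta^{(m)},\nu$ are mutually independent with mean zero. The shift $\vartheta_t$ is deterministic and vanishes on $\mathcal T_0$. The root cause set
$$S^\star=\operatorname{supp}\vartheta=\{c:\vartheta_{t,c}\ne0\text{ for some }t\}$$
is nonempty.

This covers Assumptions C.1 to C.3 of CULPRIT, except for coefficients that make a component invisible. We call a choice of coefficients, processes and shift a *realization* of the system model. A statement holds for *generic* coefficients if it holds outside a Lebesgue-null set of pairs $(W,B)$ that depends only on the system model.

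**Signatures.** The *signature* $g_c$ of component $c$ is column $c$ of $G$. The signature $g_s$ of sensor $s$ is the coordinate vector $e_s$. The mean displacement is $\delta_t=\mathbb E r_t=G\vartheta_t$. From $G(I-B)=W$ we get
$$g_c=\sum_{c'\in\mathrm{Ch}(c)}B_{c',c}\,g_{c'}+\sum_{s\in\mathcal S_c}W_{s,c}\,g_s. \tag{2}$$

A fault is *uncancelled* if every set of component signatures whose span contains all $\delta_t$ also has every $g_c$, $c\in S^\star$, in its span. This always holds when $|S^\star|=1$ or $G$ has rank $m$. In general it holds as soon as one $\vartheta_t$ avoids finitely many proper subspaces of $\mathbb R^{S^\star}$.

**Why the healthy window needs an assumption.** Unrestricted noise can absorb all healthy fluctuation. A constant fault then reveals only which sensors moved.

**Proposition 2.2 (Unrestricted noise).** *Under Assumption 2.1, let a constant fault displace every sensor reachable from $S^\star$. Every set of components that reaches exactly the same sensors is the root cause set of a realization with the same sensor series.*

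We therefore adopt either of two standard conditions from source separation.

**Assumption 2.3 (Separable sources).** One of the following holds at some healthy sample $t$.

- **(N)** No $\zeta^{(c)}_t$ is Gaussian or constant. The noise $\nu_t$ is a Gaussian vector of arbitrary covariance plus an independent vector with independent coordinates of arbitrary laws.
- **(T)** $G$ has rank $m$, and second moments are finite. At two lags $\ell_1,\ell_2$ within the healthy window, $\operatorname{Cov}(\nu_t,\nu_{t-\ell_j})=0$. The numbers $\lambda_{j,c}=\operatorname{Cov}(\zeta^{(c)}_t,\zeta^{(c)}_{t-\ell_j})$ satisfy $\lambda_{1,c}\ne0$, and the ratios $\lambda_{2,c}/\lambda_{1,c}$ are distinct.

Condition (N) allows fewer sensors than components, and (T) allows Gaussian data. We fix the condition and its time indices throughout.

**Definition 2.4 (Explanation and localizability).** An *explanation* is the root cause set of a realization that satisfies Assumptions 2.1 and 2.3 and gives the true sensor law in both windows. Its coefficients need not be generic. The fault is *localizable* if one ranking of $\mathcal C$ places each explanation of size at most $|S^\star|$ strictly above its complement.

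The size bound matters only when $G$ has a kernel, since adding a kernel vector to the shift leaves the data unchanged.

## 3 FOOTPRINT: From Unnamed Signatures to Exact Rankings

The method has three stages. We describe them at the population level and treat estimation error in Section 4.3. Appendices B to D contain the proofs.

### 3.1 Stage 1: Signature Recovery

Stage 1 returns the unit vectors $g_c/\|g_c\|$, in unknown order and with unknown signs. Under (T) they are eigenvectors of a matrix built from two lagged covariances. Under (N) they are the directions found by noisy, possibly overcomplete, independent component analysis. In both cases the healthy law determines them.

**Proposition 3.1 (Signatures up to order).** *Let Assumptions 2.1 and 2.3 hold with generic coefficients. Every realization satisfying these assumptions with the same healthy law has the same signatures, up to order and nonzero scale.*

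### 3.2 Stage 2: Naming through Closed Footprints

For $X\subseteq V$, let $\rho(X)$ be the largest number of vertex-disjoint paths from $X$ to $\mathcal S$. A sensor counts as a path of length zero. Call $X$ *linked* if $\rho(X)=|X|$, and put
$$\operatorname{cl}(X)=\{x\in V:\rho(X\cup\{x\})=\rho(X)\}.$$
A set is *closed* if it equals its closure. Maximum flow computes these objects from the system model in polynomial time. For generic coefficients, $\rho(X)$ is the rank of the signatures of $X$ (Lemma B.1).

**Definition 3.2 (Footprints and their symmetries).** The *footprint* and the *closed footprint* of component $c$ are
$$N_c=\{c\}\cup\mathrm{Ch}(c)\cup\mathcal S_c,\qquad F_c=\operatorname{cl}(N_c).$$
Let a permutation of $\mathcal C$ act on $V$ by fixing every sensor. The *symmetry group* $\Gamma$ consists of the permutations $\pi$ for which the list $(\pi F_c)_{c\in\mathcal C}$ is a rearrangement of $(F_c)_{c\in\mathcal C}$.

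**Reading the footprints from data.** Let $d$ be the largest number of children of a component. For every $c$ and every set $Y$ of at most $d$ unnamed signatures, form the span of $Y$ and $\{e_s:s\in\mathcal S_c\}$. The unnamed signatures and the sensors lying in this span form a *candidate*. Process the distinct candidates by increasing size, and give each the multiplicity
$$\alpha(X)=|X|-\operatorname{rank}(X)-\sum_{\text{candidates }X'\subsetneq X}\alpha(X'). \tag{3}$$
Stage 2 names the signatures by any bijection to $\mathcal C$ that, with the sensors fixed, carries this multiset onto $(F_c)_c$.

**Proposition 3.3 (Naming).** *For generic coefficients such a bijection exists, and it gives the signature of each $c$ the name $\pi(c)$ for some $\pi\in\Gamma$. Stage 2 computes at most $m(m+1)^d$ spans and solves one coloured graph isomorphism problem on $2m+n$ vertices.*

### 3.3 Stage 3: Shift Localization and Ranking

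Let $h_c$ be the unit vector named $c$. Stage 3 takes a smallest set $X\subseteq\mathcal C$ whose vectors span all the displacements, and writes $\delta_t=\sum_{c\in X}a_{t,c}h_c$. With $a_{t,c}=0$ outside $X$, the score is
$$\Phi(c)=\frac1{|\mathcal T_1|}\sum_{t\in\mathcal T_1}|a_{t,c}|. \tag{4}$$
When $\mathcal C$ is linked, one pseudoinverse gives the coefficients and no search is needed.

**Theorem 3.4 (Exact localization).** *Fix any system model, and let Assumptions 2.1 and 2.3 hold with generic coefficients.*

*(i) The explanations are exactly the sets $\pi(\operatorname{supp}\vartheta')$, where $\pi\in\Gamma$ and $\vartheta'$ is a shift with $G\vartheta'_t=G\vartheta_t$ for all $t$. If $\mathcal C$ is linked, they are exactly the sets $\pi S^\star$ with $\pi\in\Gamma$.*

*Now let the fault be uncancelled, and consider the conditions*
$$\textbf{(L)}\ \ S^\star\cup\{c\}\text{ is linked for every }c\in\mathcal C,\qquad\textbf{(F)}\ \ \pi S^\star=S^\star\text{ for every }\pi\in\Gamma.$$

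*(ii) If (L) and (F) hold, then $\Phi>0$ on $S^\star$ and $\Phi=0$ elsewhere. Moreover, $S^\star$ is the only explanation of size at most $|S^\star|$.*

*(iii) If (L) or (F) fails, two realizations produce the given sensor series, each with at most $|S^\star|$ root causes, and neither root cause set contains the other.*

*Hence the fault is localizable if and only if (L) and (F) hold.*

Both conditions are read from the system model. Part (ii) holds at every noise level, for constant and time-varying shifts, however unequal the sizes of the faults.

**Corollary 3.5 (Anchored systems with loops).** *If every component is anchored, then $\mathcal C$ is linked and $\Gamma$ consists of the permutations within classes of twins. Without twins, $\Phi$ is therefore exact for every fault under the hypotheses of Theorem 3.4.*

**Stability on loops.** CULPRIT asks that $B$ have spectral radius below one, whereas we ask only that $I-B$ be invertible. Part (ii) therefore holds in its class as well. On acyclic graphs the two requirements coincide, so the whole theorem does. On graphs with loops, the second realization built when (F) fails may be unstable. For instance, exchanging two anchored components that form an isolated loop inverts the loop gain. We do not claim that (F) is necessary among stable cyclic systems.

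## 4 Evaluation on System Models

This section applies the theorem analytically. We report no experiments.

### 4.1 Resolution Is Neither Necessary nor Sufficient

**An unresolved component that can be localized.** Consider the turbofan excerpt HPC → HPT → LPT. The compressor HPC has a local sensor P. The turbine HPT has only T48, and LPT has T48, T50 and P50. The three components are linked, and their closed footprints are as follows.

| Component | Closed footprint |
|---|---|
| HPC | HPC, HPT, P |
| HPT | HPT, LPT, T48 |
| LPT | HPT, LPT, T48, T50, P50 |

The rows have different sensors, so a symmetry preserves each row. No two components appear in the same rows, so $\Gamma$ is trivial. Every fault is localizable, although HPT is unresolved. If HPC is deleted, exchanging the turbines becomes a symmetry. This is the pattern in Proposition C.9 of CULPRIT.

**Resolved components that cannot.** Take edges $1\to3\leftarrow2$ and sensor sets $\mathcal S_1=\{x,y\}$, $\mathcal S_2=\{x,z\}$, $\mathcal S_3=\{y,z\}$. All components are resolved and $\mathcal C$ is linked. However, $F_1=F_2=V$ and $F_3=\{3,y,z\}$. Exchanging 1 and 2 is a symmetry, so no method can tell their faults apart.

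### 4.2 Sensor Budget

Call an association *$k$-exact* if (L) and (F) hold for every nonempty set of at most $k$ components. Under (N) and for generic coefficients, this means that every uncancelled fault with at most $k$ root causes is localizable. Anchoring all components takes at least $m$ sensors, and resolving them takes at least $\log_2m$. Exactness takes a number that does not depend on $m$.

**Theorem 4.1 (Sensor budget).** *Let $m\ge2$. Suppose that the undirected graph underlying $\mathcal E$ is connected and that each component has at most $D$ neighbours.*

*(i) If there are no twins, a $k$-exact association with $k+16D$ sensors exists. If there are twins, no association is $1$-exact.*

*(ii) If $m>k$, every $k$-exact association has at least $k+1$ sensors. For each $D\ge2$ and all sufficiently large $m$, some acyclic graph of this kind needs more than $\lfloor D/2\rfloor$ sensors even for $k=1$.*

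On a chain, the lower bound $k+1$ is attained for $2\le k<m$.

**Proposition 4.2 (Chains).** *Let $\mathcal E$ be the chain $1\to\dots\to m$ with $m\ge3$, and let $n=\max(3,k+1)$. Take sensors $s_0,s_1,s_2$ and a set $Q$ of $n-3$ further sensors. The association*
$$\mathcal S_i=\{s_{i\bmod3}\}\cup Q\quad(i<m),\qquad\mathcal S_m=\mathcal S$$
*is $k$-exact. If $m\ge8$, the separated displacement of CULPRIT never ranks any one of $2,\dots,m-1$ strictly first, whatever the data.*

These results count sensors, not samples. Separating many sources with few sensors may need a long healthy record.

### 4.3 Efficiency and Robustness

For bounded $d$, Stage 2 runs in quasipolynomial time, by Proposition 3.3 and the graph isomorphism algorithm of Babai (2016). Graph isomorphism is also intrinsic to the criterion.

**Proposition 4.3 (Complexity).** *Deciding whether (L) and (F) both hold is polynomial-time Turing equivalent to graph isomorphism. Hardness holds already for one root cause, nine sensors, acyclic edges and $d=2$.*

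For estimation error, let $H$ be the matrix of unit signatures. Let $\mu$ be the smallest nonzero singular value among the column submatrices of $[H\ I]$. Consider a constant fault with displacement $\delta=Ha$, where $a_c=\|g_c\|\vartheta_c$.

**Proposition 4.4 (Estimation error).** *In the setting of Theorem 3.4(ii), suppose that $\|\hat\delta-\delta\|\le\eta$, and that $\|\hat H-H\|\le\varepsilon$ in operator norm after matching order and signs. Run Stage 2 with ranks computed by counting singular values above $\tau$, where $\varepsilon<\tau<\mu-\varepsilon$.*

*(i) If $\mathcal C$ is linked, ranking by the absolute entries of $\hat H^+\hat\delta$ places $S^\star$ first whenever*
$$\min_{c\in S^\star}|a_c|>\frac{2(\eta+\varepsilon\|a\|)}{\mu-\varepsilon}.$$

*(ii) In general, consider the linked sets of $|S^\star|$ components. Let $\gamma$ be the least distance from $\delta$ to the span of such a set other than $S^\star$. Then $\gamma>0$. If $\gamma>2(\eta+\varepsilon\|\delta\|/\mu)$, the set whose estimated span is nearest to $\hat\delta$ is named $S^\star$.*

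## 5 Conclusion

With separable sources and generic coefficients, smearing can be removed entirely. Two obstacles remain, a shortage of disjoint paths to the sensors and a symmetry of the closed footprints. Both can be checked before any data are collected. On connected graphs of bounded degree without twins, a bounded number of shared sensors removes both for any fixed number of faults. Two cases remain open: the exact converse for stable loops, and white Gaussian sources under structured noise.

## REFERENCES

Anonymous. CULPRIT: Localizing mechanism shifts from shared sensors under varying conditions. Submission to ICLR 2027, 2026.

L. Babai. Graph isomorphism in quasipolynomial time. In *STOC*, 2016.

J. A. Bondy. Presentations of transversal matroids. *Journal of the London Mathematical Society*, 1972.

A. Boushehrian, S. Salehkaleybar, and N. Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

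T. Chen, K. Bello, F. Locatello, B. Aragam, and P. Ravikumar. Identifying general mechanism shifts in linear causal representations. In *NeurIPS*, 2024.

C. Commault, J.-M. Dion, and S. Yacoub Agha. Structural analysis for the sensor location problem in fault detection and isolation. *Automatica*, 2008.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. In *ICLR*, 2026. arXiv:2603.04780.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.

X. Guo, F. Xie, Z. Li, J. Li, Y. Zeng, Z. Geng, R. Cai, and K. Zhang. Discovering multiple root causes with few anomalous samples: A causal graphical approach under mean-shift interventions. arXiv:2612.09795, 2026.

A. W. Ingleton and M. J. Piff. Gammoids and transversal matroids. *Journal of Combinatorial Theory, Series B*, 1973.

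A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 1973.

J. H. Mason. On a class of matroids arising from paths in graphs. *Proceedings of the London Mathematical Society*, 1972.

L. Tong, R.-W. Liu, V. C. Soon, and Y.-F. Huang. Indeterminacy and identifiability of blind identification. *IEEE Transactions on Circuits and Systems*, 1991.

D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. In *ICML*, 2024.

## A Related Work

**Root cause analysis and fault isolation.** The model, the ranking problem and the turbofan example come from CULPRIT. Chen et al. (2024) use source separation to find shifted latents. They allow general changes of the latent graph, which we do not treat. Guo et al. (2026) select a smallest explanation, as Stage 3 does, for observed variables with nonlinear mechanisms. Conditions based on paths and separators, like (L), are classical in structural fault isolation (Commault et al., 2008), where residuals are designed from a model of the plant. Condition (F) arises because our coefficients are unknown.

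**Linear non-Gaussian causal models.** Tramontano et al. (2024) characterize the source permutations compatible with a known acyclic graph whose latents have no parents. Boushehrian et al. (2026) find the twin obstruction for fully observed cyclic models, which reappears in Corollary 3.5. With latents, they give sufficient conditions for identifying effects among observed variables.

Dai et al. (2026) is the closest work in technique. They prove that irreducible latent graphs are equivalent when a permutation matches their path ranks, and conversely. They use transversal matroids to localize this criterion, traverse the equivalence class and learn it. The equivalence of (b) and (c) in Lemma C.3 is the one-graph counterpart of their theorem, and our closed footprints correspond to a maximal equivalent graph. We prove the lemma directly because we need exact supports and allow reducible graphs. Our additions are the exact set of fault explanations, the score attaining it, the complexity classification and the sensor budget.

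**Classical tools.** Stage 1 follows Kagan et al. (1973), Eriksson & Koivunen (2004) and Tong et al. (1991). Lemma B.1 goes back to Mason (1972) and Lindström (1973). The function $\rho$ is the rank of a strict gammoid, dual to the transversal matroid presented by the footprints (Ingleton & Piff, 1973). The closed footprints form its unique maximal presentation (Bondy, 1972), and Equation 3 is the recursion for Mason's $\alpha$-function. Lemma C.1 belongs to this theory. We include proofs of these facts in the form we use.

## B Proofs for Stage 1

Write $g_X$ for the matrix of signatures of $X\subseteq V$. By Menger's theorem, $\rho(X)$ is the least size of a set $Y\subseteq V$ meeting every path from $X$ to $\mathcal S$. We call such a $Y$ a *separator* of $X$.

**Lemma B.1 (Path ranks).** *Always $\operatorname{rank}g_X\le\rho(X)$. For generic coefficients, equality holds for all $X\subseteq V$.*

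Call the coefficients *faithful* when equality holds for all $X$. In that case $x\in\operatorname{cl}(X)$ if and only if $g_x\in\operatorname{span}g_X$. In particular, Equation 2 gives $F_c=\operatorname{cl}(\mathrm{Ch}(c)\cup\mathcal S_c)$.

*Proof of Lemma B.1.* The minors of $g_X$ are rational functions of the free entries of $(W,B)$. For small $B$, the Neumann series expresses entry $s$ of $g_x$ as the total weight of the walks from $x$ to $s$. Split each walk at its first visit to a minimum separator $Y$ of $X$. This gives $g_x\in\operatorname{span}g_Y$ for $x\in X$. All minors of order $\rho(X)+1$ thus vanish on an open set, and hence identically.

Next put weight one on a maximum family of disjoint paths and weight zero elsewhere. The starting vertices then have distinct coordinate vectors as signatures. Some minor of order $\rho(X)$ is therefore not identically zero, so it vanishes only on a null set. □

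*Proof of Proposition 2.2.* Let $T$ reach the same sensors as $S^\star$. Choose $W',B'$ positive on their supports, with $B'$ of spectral radius below one. Let $\vartheta'$ be the indicator of $T$ on the fault window. Then $G'\vartheta'$ and $\delta$ have the same support. Multiply the rows of $W'$ by nonzero constants so that $G'\vartheta'=\delta$. Finally take $\zeta'=0$ and $\nu'=G\zeta+\nu$. □

*Proof of Proposition 3.1.* Let the true coefficients be faithful, and mark the other realization with primes.

Under (T), $R_j=\operatorname{Cov}(r_t,r_{t-\ell_j})=G\Lambda_jG^\top$ with $\Lambda_j=\operatorname{diag}(\lambda_{j,c})$. Hence $R_2R_1^+=G\Lambda_2\Lambda_1^{-1}G^+$. On $\operatorname{col}R_1=\operatorname{col}G$, this matrix has simple eigenvalues with eigenvectors $g_c$. The same holds for $G'$, which proves the claim.

Under (N), let $\mathcal C_2$ be the set of components that reach at least two sensors. Any other component reaches a single sensor $s$. Its signature is a nonzero multiple of $e_s$ in both realizations.

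Fix $c\in\mathcal C_2$. We first show that $\rho(\{c,x\})=2$ for every $x\ne c$. If $x$ is a sensor, then $c$ has a path to a different sensor. If $x$ is a component, a one-vertex separator must meet the direct sensor edges of both $c$ and $x$. It is then a sensor, which $c$ can avoid. So $g_c$ is parallel to no other $g_x$.

Suppose that $g_c$ is also parallel to no column of $G'$. Taking continuous logarithms of characteristic functions near zero gives
$$\sum_{x\in\mathcal C}\psi_x(a^\top g_x)-\sum_{x\in\mathcal C}\psi'_x(a^\top g'_x)+\sum_{s\in\mathcal S}\chi_s(a_s)+q(a)=0.$$
Here $\psi_x$ and $\psi'_x$ belong to the sources, $\chi_s$ collects the independent noise coordinates, and $q$ is a polynomial of degree at most two.

For each of the $2m+n-1$ vectors $v\ne g_c$ appearing in the three sums, choose $b_v$ with $b_v^\top v=0$ and $b_v^\top g_c=1$. For small $u$, take a finite difference with step $ub_v$ for each $v$. Then take three more with step $ug_c/\|g_c\|^2$. This annihilates every term except $\psi_c$. Thus the differences of $\psi_c$ of order $2m+n+2$ vanish near zero for all small steps.

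By Fréchet's theorem, a continuous function with this property is a polynomial near zero. By Marcinkiewicz's theorem, a law whose log characteristic function is a polynomial near zero is Gaussian or constant (Kagan et al., 1973). This contradicts (N).

So each $g_c$ with $c\in\mathcal C_2$ is parallel to some $g'_{\pi(c)}$. We have $\pi(c)\in\mathcal C_2$, since $g_c$ is parallel to no $e_s$. The map $\pi$ is injective, since these $g_c$ are pairwise nonparallel. It therefore permutes $\mathcal C_2$, and we extend it by the identity. □

## C Theory for Stages 2 and 3

The argument has three steps. Ranks determine the closed footprints (Lemma C.1). Closing the footprints does not change the generic model (Lemma C.2). Together these identify $\Gamma$ with the renamings that data cannot detect (Lemma C.3).

### C.1 Footprints and symmetries

**Lemma C.1 (Counting footprints).** *Every closed set $X$ satisfies $|X|-\rho(X)=\#\{c:F_c\subseteq X\}$.*

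The *relation space* of $(W,B)$ is
$$L(W,B)=\ker[G\ \ I]=\operatorname{col}\begin{bmatrix}I-B\\-W\end{bmatrix}\subseteq\mathbb R^V. \tag{5}$$
The two spaces agree because $G(I-B)=W$ and both have dimension $m$. Column $c$ of the last matrix has support $N_c$.

For a list $P=(P_c)_c$ of subsets of $V$, let $\mathcal K_P$ be the space of $V\times\mathcal C$ matrices whose column $c$ is supported in $P_c$. A semialgebraic family $\mathcal L$ of $m$-dimensional subspaces of $\mathbb R^V$ is *typical for $P$* if $\operatorname{col}K\in\mathcal L$ for almost every $K\in\mathcal K_P$. Dividing column $c$ by $K_{c,c}$ shows that $\mathcal L$ is typical for $N$ exactly when it contains $L(W,B)$ for generic $(W,B)$.

**Lemma C.2 (Closing the footprints).** *If $N_c\subseteq P_c\subseteq F_c$ for all $c$, the same families are typical for $P$ and for $N$.*

**Lemma C.3 (Undetectable renamings).** *For a permutation $\pi$ of $\mathcal C$, the following are equivalent.*

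*(a) $\pi\in\Gamma$.*

*(b) $\rho(\pi X)=\rho(X)$ for all $X\subseteq V$.*

*(c) For generic $(W,B)$ there are faithful coefficients $(W',B')$, as in Assumption 2.1, with $g'_{\pi(c)}=g_c$ for all $c$.*

*The exchange of two twins satisfies these conditions.*

### C.2 Proofs

*Proof of Lemma C.1.* Since $X$ is closed, $F_c\subseteq X$ is equivalent to $N_c\subseteq X$. Take faithful coefficients. The columns of Equation 5 with $N_c\subseteq X$ are independent relations among the signatures of $X$. There are therefore at most $|X|-\rho(X)$ of them.

Conversely, let $Y$ be a minimum separator of $X$. Let $X'$ be the set of vertices all of whose paths to $\mathcal S$ meet $Y$. Then $X\cup Y\subseteq X'$ and $\rho(X')\le|Y|=\rho(X)$. As $X$ is closed, $X'=X$. A vertex $x\in X\setminus Y$ is not a sensor, because its trivial path would avoid $Y$. All its out-neighbours lie in $X'$, because otherwise $x$ would have a path to $\mathcal S$ avoiding $Y$. Thus $N_x\subseteq X$ for each of the $|X|-\rho(X)$ vertices of $X\setminus Y$. □

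*Proof of Lemma C.2.* We induct on $\sum_c|P_c|$. Assume the claim for $P$, and form $P'$ by adding one element $x\in F_c\setminus P_c$ to $P_c$.

For faithful coefficients, $g_x\in\operatorname{span}g_{N_c}$. The relation space therefore contains a vector $w$ with $w_x=1$ and support in $N_c\cup\{x\}$. The family of subspaces containing such a vector is typical for $N$, and so by induction for $P$.

For almost every $K\in\mathcal K_P$ we can thus write $w=aK_c+w'$, where $w'$ lies in the span of the other columns $K_{-c}$. Since $x\notin P_c$, the vector $w'$ has $w'_x=1$ and support in $P'_c$. The existence of such a $w'$ is a semialgebraic condition on $K_{-c}$ alone. It therefore holds for almost every $K_{-c}$.

Fix such a $K_{-c}$ and $w'$. The map $(v,u)\mapsto v+uw'$ is a linear isomorphism from $\mathbb R^{P_c}\times\mathbb R$ onto $\mathbb R^{P'_c}$, and
$$\operatorname{col}[K_{-c}\ \ v+uw']=\operatorname{col}[K_{-c}\ \ v].$$
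So the choices of column $c$ that give a space outside $\mathcal L$ form a null set in $\mathbb R^{P'_c}$ exactly when they do in $\mathbb R^{P_c}$. Fubini's theorem completes the step. □

*Proof of Lemma C.3.* (a)⇒(c). Let $\mathcal L_0$ be the family of relation spaces of faithful coefficients satisfying Assumption 2.1. It is semialgebraic and typical for $N$, hence for $F$ by Lemma C.2. Let $\Pi$ be the permutation matrix on $\mathbb R^V$ with $\Pi e_x=e_{\pi(x)}$. By (a), the map $K\mapsto\Pi K$, followed by a fixed reordering of the columns, is a linear automorphism of $\mathcal K_F$. Hence $\{L:\Pi L\in\mathcal L_0\}$ is typical for $F$, and so for $N$.

For generic $(W,B)$ this gives $\Pi L(W,B)=L(W',B')$ with $(W',B')$ as required. The vector $(e_c,-g_c)$ lies in $L(W,B)$. Therefore $(e_{\pi(c)},-g_c)$ lies in $\ker[G'\ I]$, which says that $g'_{\pi(c)}=g_c$.

(c)⇒(b). Take both pairs faithful. Then $\rho(\pi X)=\operatorname{rank}g'_{\pi X}=\operatorname{rank}g_X=\rho(X)$.

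(b)⇒(a). The permutation $\pi$ preserves closed sets, inclusions, sizes and ranks. By Lemma C.1, the multiplicity of a closed set $X$ in $(F_c)_c$ is $|X|-\rho(X)$ minus the multiplicities of its proper closed subsets. By induction on size, $X$ and $\pi X$ have equal multiplicity.

Finally, a component $x$ lies in $N_c$ exactly when $c\in\mathrm{Pa}[x]$. An exchange of twins therefore preserves each $N_c$. The proof of (a)⇒(c), with $\mathcal K_N$ in place of $\mathcal K_F$, gives (c). □

*Proof of Proposition 3.3.* Take faithful coefficients, and identify each unnamed signature with its true component. The candidates are closed sets. They include every $F_c$, obtained with $Y=\mathrm{Ch}(c)$. By Lemma C.1 and induction on size, Equation 3 gives $\alpha(X)=\#\{c:F_c=X\}$. The recovered multiset is thus $(F_c)_c$, and the admissible namings are exactly the elements of $\Gamma$.

To find one, encode each of the two multisets by its incidence graph. Give one colour to the $m$ sets, one to the $m$ components, and a separate colour to each sensor. □

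*Proof of Theorem 3.4.* Discard the null set on which faithfulness fails or Lemma C.3(c) fails for some $\pi\in\Gamma$.

(i) Consider a realization with the true sensor law and with shift $\vartheta''$. Proposition 3.1 gives a permutation $\pi$ and nonzero numbers $\kappa_c$ with $g'_{\pi(c)}=\kappa_cg_c$. By Lemma B.1, for every $X\subseteq V$,
$$\rho(X)=\operatorname{rank}g_X=\operatorname{rank}g'_{\pi X}\le\rho(\pi X).$$
The two outer terms have the same sum over all $X$. So equality holds throughout, and $\pi\in\Gamma$ by Lemma C.3. Put $\vartheta'_{t,c}=\kappa_c\vartheta''_{t,\pi(c)}$. Equality of the means gives $G\vartheta'_t=G\vartheta_t$, and $\operatorname{supp}\vartheta''=\pi(\operatorname{supp}\vartheta')$.

Conversely, given $\pi$ and $\vartheta'$, take $(W',B')$ from Lemma C.3(c). Give component $\pi(c)$ the process $\zeta^{(c)}$ and the shift $\vartheta'_{t,c}$, and keep $\nu$. Both assumptions are preserved. The sensor series is $G\zeta_t+G\vartheta'_t+\nu_t=r_t$. If $\mathcal C$ is linked, then $G$ is injective and $\vartheta'=\vartheta$.

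(ii) Put $k=|S^\star|$. Let $X\subseteq\mathcal C$ have at most $k$ elements, with every $\delta_t\in\operatorname{span}g_X$. Since the fault is uncancelled, this span contains $\operatorname{span}g_{S^\star}$, which has dimension $k$ by (L). The two spans are therefore equal, and $|X|=k$. By (L), no component outside $S^\star$ has its signature in this span. Hence $X=S^\star$.

With (i) and (F), this shows that $S^\star$ is the only explanation of size at most $k$. It also shows that Stage 3 selects the true signatures of $S^\star$. By Proposition 3.3, for some $\pi\in\Gamma$,
$$\Phi(\pi(c))=\frac{\|g_c\|}{|\mathcal T_1|}\sum_{t\in\mathcal T_1}|\vartheta_{t,c}|\qquad(c\in\mathcal C).$$
The support of $\Phi$ is thus $\pi S^\star=S^\star$.

(iii) The construction in (i) preserves the sensor series, so it suffices to find two incomparable explanations of size at most $k$. If (F) fails, take $S^\star$ and some $\pi S^\star\ne S^\star$.

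Suppose that (L) fails. First assume that $g_c=\sum_{x\in S^\star}b_xg_x$ for some $c\notin S^\star$. Choose $y\in S^\star$ with $b_y\ne0$, and set
$$\vartheta'_t=\vartheta_t+\frac{\vartheta_{t,y}}{b_y}\Big(e_c-\sum_{x\in S^\star}b_xe_x\Big).$$
Then $G\vartheta'_t=G\vartheta_t$. The support of $\vartheta'$ contains $c$ and lies in $(S^\star\setminus\{y\})\cup\{c\}$. It is incomparable with $S^\star$.

If there is no such $c$, the signatures of $S^\star$ are dependent. None is zero, so two distinct subsets of $S^\star$ index bases of their span. Expand the $\delta_t$ in each basis. Because the fault is uncancelled, each resulting shift has the whole basis as its support. These are distinct explanations of equal size.

No ranking places two incomparable sets above their respective complements. This proves the final equivalence. □

*Proof of Corollary 3.5.* The local sensors link $\mathcal C$, and exchanges of twins lie in $\Gamma$ by Lemma C.3. Conversely, let $\pi\in\Gamma$ and take $(W',B')$ from Lemma C.3(c). Restricting to one local sensor per component gives $U(I-B)^{-1}=U'(I-B')^{-1}\Pi$. Here $U,U'$ are invertible diagonal matrices, and $\Pi$ acts on $\mathbb R^{\mathcal C}$. Inverting gives
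$$(I-B)U^{-1}=\Pi^{-1}(I-B')U'^{-1}.$$
Row $c$ has support $\mathrm{Pa}[c]$ on the left and $\mathrm{Pa}[\pi(c)]$ on the right. □

## D Proofs for Section 4

We repeatedly use one test. If $x\notin N_c$ and $\mathrm{Ch}(c)\cup\mathcal S_c\cup\{x\}$ is linked, then $x\notin F_c$. A *sink* is a component without children.

*Proof of Theorem 4.1(i).* If there are twins, their exchange violates (F) for a single fault at either one. Assume there are none.

*Construction.* At most $D^4$ other components lie within undirected distance four of a given one. Colour the components greedily with $D^4+1$ colours, so that distinct components within distance four differ. Split each colour into one for sinks and one for non-sinks. Give one non-sink $c_0$ a fresh colour. This uses at most $2D^4+3\le9^D$ colours.

Take a maximal set of words in $\{0,1\}^{8D}$ with pairwise Hamming distance greater than $D$. The balls of radius $D$ around them cover the cube. By Hoeffding's inequality, each ball holds a fraction at most $e^{-9D/4}\le9^{-D}$ of it. So each colour can receive its own word.

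Use the $16D$ sensors $(i,b)$ with $1\le i\le8D$ and $b\in\{0,1\}$, together with $k$ common sensors. A component with word $w$ receives the common sensors and all $(i,w_i)$. Then
$$|\mathcal S_x\setminus\mathcal S_c|\ge D+1\quad\text{whenever }x\text{ and }c\text{ differ in colour}. \tag{6}$$
Every component has more than $k$ sensors. Any set of at most $k+1$ components is therefore linked by direct edges, which gives (L).

*Closed footprints.* For a sink $c$, Equation 6 shows that $F_c$ consists of $\mathcal S_c$ and the components of its colour.

For a non-sink $c$, we claim that $F_c=N_c$. Let $x\notin N_c$. There are at most $D$ children of $c$, and all differ from $c$ in colour. We apply the test in three cases.

- If $x$ is a sensor, Equation 6 lets the children choose distinct sensors outside $\mathcal S_c\cup\{x\}$.
- If $x$ is a component of another colour than $c$, it and the children choose distinct sensors outside $\mathcal S_c$.
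- If $x$ has the colour of $c$, it is a non-sink at distance at least five from $c$. Any child $y$ of $x$ lies outside $N_c$ and has another colour. Route $x$ through $y$ and use the previous case.

*Symmetries.* Let $\pi\in\Gamma$, with $\pi F_c=F_{\sigma(c)}$. Since $F_c\cap\mathcal S=\mathcal S_c$, the permutation $\sigma$ preserves colours. In particular $\sigma(c_0)=c_0$.

Suppose that $c$ and $c'$ are non-sinks, that $\sigma(c)=c$, and that a component $x$ lies in $N_c\cap N_{c'}$. Then $\pi(x)\in N_c\cap N_{\sigma(c')}$. Both $c'$ and $\sigma(c')$ are thus within distance two of $c$. They have the same colour, so they coincide. Each edge has both ends in the footprint of its tail, and the graph is connected. Hence $\sigma$ fixes every non-sink, and $\pi$ preserves the footprint of every non-sink.

For a sink $x$, the component $\pi(x)$ lies in $F_{\sigma(x)}$ and so has the colour of $x$. Both lie in the footprint of a parent of $x$, so $\pi(x)=x$. Thus $\pi$ preserves all footprints. This gives $\mathrm{Pa}[\pi(x)]=\mathrm{Pa}[x]$ for every component $x$. As there are no twins, $\pi$ is the identity and (F) holds. □

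*Proof of Theorem 4.1(ii).* For $|S^\star|=k<m$, condition (L) needs $k+1$ disjoint paths, and hence $k+1$ sensors.

For the second bound put $d=\lfloor D/2\rfloor$. On $\{1,\dots,m\}$, draw $c\to x$ whenever $0<x-c\le d$. Take any association with $n\le d$. We claim that $F_c$ contains every component $x>c$.

This is clear if $x$ is a child of $c$ or $\rho(\mathrm{Ch}(c))=n$. Otherwise $c$ has $d$ children, and they have a minimum separator $Y$ with $|Y|<d$. From each child, move in steps of $d$ while staying below $x$, and then step to $x$. These $d$ paths meet only at $x$. So either $x\in Y$ or one of the paths avoids $Y$. In both cases $Y$ also separates $x$, which proves the claim.

Hence $F_c=\operatorname{cl}(\{c+1,\dots,m\}\cup\mathcal S_c)$. The nested sets $\operatorname{cl}(\{c+1,\dots,m\})$ take at most $n+1$ values. There are thus at most $q=(d+1)2^d$ distinct closed footprints. If $m>2^q$, two components belong to exactly the same ones. Their exchange lies in $\Gamma$, so the association is not $1$-exact. □

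*Proof of Proposition 4.2.* For (L), it suffices to link any set of between three and $n$ components. Let $x<y<z$ be its last three elements, and send the others directly to $Q$. Send $y$ to $s_{y\bmod3}$. Send $x$ to $s_{x\bmod3}$ unless $x\equiv y\pmod3$. In that case $x+1<y$, and we send $x$ through $x+1$ to $s_{(x+1)\bmod3}$. Send $z$ down the chain to $m$ and then to the unused sensor among $s_0,s_1,s_2$.

For (F), note that $F_m=V$. We show that $F_i=N_i$ for $i<m$. Let $P$ be the pair of sensors outside $\mathcal S_i$. Component $i+1$ reaches each of them through $m$, so neither lies in $F_i$.

Now let $x\notin\{i,i+1\}$ be a component, and write $\{x,i+1\}=\{j,j'\}$ with $j<j'$. If $j\not\equiv i\pmod3$, then $j$ has a sensor in $P$. Otherwise $j=x\le i-3$, so $j+1<j'$ and $j+1$ has a sensor in $P$. In both cases $j'$ reaches the other sensor of $P$ through $m$, along a disjoint path. Hence $x\notin F_i$.

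A symmetry therefore permutes the pairs $\{i,i+1\}$ and preserves $i\bmod3$. The only nontrivial automorphism of a path is the reversal. It would require $m-i\equiv i\pmod3$ for both $i=1$ and $i=2$, which is impossible.

Finally, the separated displacement of CULPRIT is computed from the residuals on a component's sensors and on its parents' sensors alone. For $2\le i\le m-4$, components $i$ and $i+3$ have the same sensors, and so do their parents. Their scores are equal. If $m\ge8$, each of $2,\dots,m-1$ belongs to such a pair. □

*Proof of Proposition 4.3.* Maximum flow decides (L) and computes the closed footprints. Condition (F) fails exactly when a symmetry sends some $x\in S^\star$ to some $y\notin S^\star$. For each pair, this is an isomorphism test between two copies of the coloured incidence graph, one with $x$ marked and one with $y$ marked. Coloured graph isomorphism reduces to graph isomorphism in polynomial time.

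For hardness, let $J_1,J_2$ be disjoint nonempty simple graphs. Take three disjoint sets $Q_0,Q_1,Q_2$ of three sensors each. Create the following components.

- Two sinks $p_1,p_2$ have the sensors $Q_0$.
- Each vertex $v$ of $J_i$ has the sensors $Q_1$ and the child $p_i$.
- Each edge $e=\{u,v\}$ has the sensors $Q_2$ and the children $u,v$.

The closed footprints are
$$F_{p_i}=Q_0\cup\{p_1,p_2\},\qquad F_v=Q_1\cup\{p_i\}\cup V(J_i),\qquad F_e=Q_2\cup\{e,u,v\}.$$
Equation 2 gives the listed memberships. The test excludes all other elements using direct edges, with two exceptions. For $F_v$, route a vertex of the other graph through its sink. For $F_e$, route another edge through an endpoint outside $\{u,v\}$.

A symmetry preserves the three types of footprint, because their sensors differ. It therefore preserves sinks, vertices and edges, respects incidence, and moves $V(J_i)$ together with $p_i$. If it moves $p_1$, it induces an isomorphism $J_1\to J_2$. Conversely, an isomorphism and its inverse define a symmetry exchanging $p_1$ and $p_2$. Every pair of components is linked. So $S^\star=\{p_1\}$ satisfies (L) and (F) exactly when $J_1\not\cong J_2$. □

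*Proof of Proposition 4.4.* By Weyl's inequality, each singular value of a column submatrix of $[H\ I]$ moves by at most $\varepsilon$. All computed ranks are therefore correct. Stage 2 uses only ranks, so its naming lies in $\Gamma$ and preserves $S^\star$. We may thus argue with the true names.

(i) The matrix $\hat H$ has full column rank and $\|\hat H^+\|\le(\mu-\varepsilon)^{-1}$. Hence
$$\|\hat H^+\hat\delta-a\|=\|\hat H^+(\hat\delta-\hat Ha)\|\le\frac{\eta+\varepsilon\|a\|}{\mu-\varepsilon}.$$
Since $a$ vanishes outside $S^\star$, the stated gap suffices.

(ii) The proof of Theorem 3.4(ii) gives $\gamma>0$. For a linked set $X$, let $P_X$ and $\hat P_X$ be the orthogonal projectors onto its true and estimated spans. They have equal rank, so
$$\|P_X-\hat P_X\|=\|(I-\hat P_X)P_X\|=\|(I-\hat P_X)(H_X-\hat H_X)H_X^+\|\le\varepsilon/\mu.$$
Each estimated distance thus differs from the true one by at most $\eta+\varepsilon\|\delta\|/\mu<\gamma/2$. The true distance is zero for $S^\star$ and at least $\gamma$ for every competitor. □
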